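# Uniqueness of the Bianchi transformation for surfaces in $\mathbb R^4$ not lying in a hyperplane: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gorkavyy and Nevmerzhitska that a connected surface in $\mathbb R^4$ lying in no hyperplane admits at most one Bianchi transformation. The proof works for regular surfaces of class $C^4$. It uses one $3\times3$ Gram determinant and the fact that $1/(1-e^{x+y})$ is not a finite sum of products $f(x)g(y)$.

**Keywords:** pseudospherical surface, Bianchi transformation, conjugate net, Gram determinant.

**UDC** 514

## 1 Introduction

A pseudospherical surface in $\mathbb R^3$ has, locally, a one-parameter family of Bianchi transformations. Analytically, they produce new solutions of the sine-Gordon equation from a given one [9]. Their extension to surfaces in $\mathbb R^4$ was begun by Aminov and Sym [1] and developed in [3, 4, 5]. We use the definition adopted in [6].

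**Definition 1.** A $C^1$-diffeomorphism $\psi:F\to\widetilde F$ of regular surfaces in $\mathbb R^4$ is a *Bianchi transformation* if, for all $P\in F$:

- (B1) the line through $P$ and $\psi(P)$ is tangent to both surfaces at these points;
- (B2) the distance from $P$ to $\psi(P)$ is a constant $l>0$;
- (B3) the two tangent planes are orthogonal, in the sense that their directions perpendicular to the common line are orthogonal.

Both surfaces then have Gauss curvature $-1/l^2$ [3]. In $\mathbb R^4$, however, only special pseudospherical surfaces admit such a transformation; they are described in [4]. Gorkavyy and Nevmerzhitska asked how many transformations a single surface can have. Their answer [6, Theorem 1], stated there for class $C^k$ with $k\ge6$, is the subject of this note.

**Theorem 1.** *A connected regular surface $F\subset\mathbb R^4$ of class $C^4$ that lies in no affine hyperplane admits at most one Bianchi transformation.*

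The only earlier proof known to me is the one in [6]. It excludes ruled surfaces by the results of [5], identifies the two transformations with Laplace transformations, and integrates a nonlinear system to find the metric. The Gauss–Codazzi–Ricci system is then reduced to one equation for two functions of one variable. The hardest step is to show that this equation has no solution. This is done by forming three differentiated equations and eliminating second derivatives, in a computation that is reported but not displayed.

We keep two ideas from [6]: the conjugate net determined by the two transformations, and the two functions of one variable supplied by the Codazzi equations. The main change is in the last step. We write the remaining equation as the vanishing of a Gram determinant, which we neither expand nor differentiate. A single numerical determinant shows that a solution would express $1/(1-e^{x+y})$ as a finite sum of products $f(x)g(y)$, and linear algebra rules this out. The rank obstruction to such sums is classical; see [7, 8].

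The preliminary reduction is also shorter, because the net and the metric can be read off from the derivative of $\psi$. From submanifold theory we assume only the Gauss, Codazzi and Ricci equations [2].

## 2 Two Bianchi transformations and the intrinsic geometry

Let $r$ be the position vector of $F$, $g$ its metric and $h$ its normal-valued second fundamental form. Write $\nabla$ and $D$ for the tangent and normal connections. The shape operators are defined by $\langle S_\xi Y,Z\rangle=\langle h(Y,Z),\xi\rangle$.

By (B1) and (B2), a Bianchi transformation has the form $\psi=r+lX$, where $X$ is a unit tangent field. Hence
$$d\psi(Y)=Y+l\,\nabla_YX+l\,h(X,Y).$$
By (B1) and (B3), the tangent plane of $\widetilde F$ is spanned by $X$ and one vector normal to $F$. Taking normal and tangent parts, and using $\nabla_YX\perp X$, we obtain
$$\operatorname{rank}h(X,\cdot)\le1, \tag{1}$$
$$l\,\nabla_YX=\langle X,Y\rangle X-Y. \tag{2}$$
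Equation (2) is the invariant form of the known description of $\psi$ in horocyclic coordinates [1, 4].

The Christoffel symbols are $C^2$, so (2) shows that $X$ is $C^3$. Differentiating (2) gives
$$l^2R(Y,Z)X=\langle X,Y\rangle Z-\langle X,Z\rangle Y,$$
that is, $K=-1/l^2$. Thus all Bianchi transformations of $F$ have the same $l$. After a homothety we may assume that $l=1$ and $K=-1$.

**Lemma 1.** *Let $F$ be as in Theorem 1, and suppose that it has two different Bianchi transformations with $l=1$. Then some open part of $F$ has $C^3$ coordinates $(x,y)$, ranging over a rectangle, with the following properties. If*
$$t=e^{x+y},\qquad s=1-t,\qquad c=2t-1,$$
*then $s>0$ and*
$$g=\frac{dx^2+2c\,dx\,dy+dy^2}{4s^2},\qquad h(\partial_x,\partial_y)=0, \tag{3}$$
$$\nabla_{\partial_x}\partial_x=\frac ts\,\partial_x,\qquad \nabla_{\partial_y}\partial_y=\frac ts\,\partial_y,\qquad \nabla_{\partial_x}\partial_y=\frac{\partial_x+\partial_y}{2s}. \tag{4}$$

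*Proof.* **Step 1: the values of $h$ span the normal plane on a nonempty open set $U$.** This is the standard reduction of codimension. If the claim fails, the values of $h$ are collinear at every point. Since $K\ne0$, we can locally choose an orthonormal normal frame $n,m$ with $h=b\,n$, where $b$ is a nondegenerate scalar form.

Put $\mu(Y)=\langle D_Yn,m\rangle$. The $m$-component of the Codazzi equation is
$$\mu(Y)\,b(Z,\cdot)=\mu(Z)\,b(Y,\cdot).$$
Taking $Y,Z$ independent gives $\mu=0$. As also $S_m=0$, we have $dm=0$. The line $\mathbb Rm$ is therefore constant on the connected surface $F$, and $F$ lies in a hyperplane, contrary to assumption.

**Step 2: the two transformations give conjugate directions.** Let $X_1,X_2$ be their unit fields. Along any path, (2) is an ordinary differential equation for $X$. If the fields agreed at one point, they would agree everywhere, so $X_1\ne X_2$ at every point. Nor can $X_2=-X_1$ hold throughout $U$: replacing $X$ by $-X$ changes the sign of the left side of (2) and preserves its right side, which is nonzero for $0\ne Y\perp X$. Shrinking $U$, we may assume that $X_1,X_2$ are linearly independent on it.

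If $h(X_1,X_2)\ne0$ at a point of $U$, then by (1) both $h(X_1,X_1)$ and $h(X_2,X_2)$ are multiples of this vector. This contradicts the choice of $U$. Hence $h(X_1,X_2)=0$ on $U$.

**Step 3: the coordinates.** Define
$$c=\langle X_1,X_2\rangle,\qquad t=\frac{1+c}2,\qquad s=1-t,$$
so that $0<t<1$. By (2), for $i\ne j$,
$$\nabla_{X_i}X_i=0,\qquad \nabla_{X_i}X_j=cX_j-X_i,\qquad X_i(c)=c^2-1=-4ts.$$
The fields $E_i=-X_i/(2s)$ therefore satisfy $E_i(t)=t$, and
$$\nabla_{E_i}E_i=\frac ts E_i,\qquad \nabla_{E_i}E_j=\frac tsE_j-\frac{cE_j-E_i}{2s}=\frac{E_1+E_2}{2s}.$$
The last expression is symmetric, so $[E_1,E_2]=0$. Thus $E_1=\partial_x$ and $E_2=\partial_y$ in suitable local $C^3$ coordinates. Since $t_x=t_y=t$, a shift of $x$ makes $t=e^{x+y}$. Formulas (3) and (4) follow. $\square$

## 3 The fundamental equations and a Gram determinant

Suppose that Theorem 1 fails for $F$, and work in the coordinates of Lemma 1. Put $L=h(\partial_x,\partial_x)$ and $N=h(\partial_y,\partial_y)$. These normal fields are $C^2$. From (3),
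$$\det g=\frac{t}{4s^3},\qquad g^{12}=-\frac{cs}{t}.$$

The *Gauss equation* is
$$\langle L,N\rangle=-\frac t{4s^3}. \tag{5}$$

By (3) and (4), the *Codazzi equation* $(\nabla_{\partial_y}h)(\partial_x,\partial_x)=(\nabla_{\partial_x}h)(\partial_y,\partial_x)$ reads $D_yL-L/s=-L/(2s)$. Together with its symmetric counterpart, it gives
$$D_yL=\frac L{2s},\qquad D_xN=\frac N{2s}. \tag{6}$$

The *Ricci equation*, for normal fields $\xi,\eta$, is
$$\begin{aligned}
\langle (D_xD_y-D_yD_x)\xi,\eta\rangle
&=\langle S_\eta\partial_x,S_\xi\partial_y\rangle-\langle S_\xi\partial_x,S_\eta\partial_y\rangle\\
&=\frac{cs}t\bigl(\langle L,\xi\rangle\langle N,\eta\rangle-\langle L,\eta\rangle\langle N,\xi\rangle\bigr).
\end{aligned}\tag{7}$$

Rescale $L$ and $N$ by setting
$$\alpha=2\sqrt{s/t}\;L,\qquad \beta=2\sqrt{s/t}\;N.$$
Both partial derivatives of $\log\sqrt{s/t}$ equal $-1/(2s)$, so (5) and (6) become
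$$\langle\alpha,\beta\rangle=-\frac1{s^2},\qquad D_y\alpha=0,\qquad D_x\beta=0. \tag{8}$$
In particular,
$$|\alpha|^2=p(x),\qquad |\beta|^2=q(y)$$
for some $C^2$ functions $p,q$ of one variable. Differentiating the first equation in (8) gives
$$\langle D_x\alpha,\beta\rangle=\langle\alpha,D_y\beta\rangle=-\frac{2t}{s^3}. \tag{9}$$
Equation (7) with $\xi=\alpha$ and $\eta=\beta$ gives
$$-\langle D_yD_x\alpha,\beta\rangle=\frac c4\Bigl(pq-\frac1{s^4}\Bigr).$$
Differentiating $\langle D_x\alpha,\beta\rangle$ in (9) with respect to $y$, we therefore obtain
$$\langle D_x\alpha,D_y\beta\rangle=-\frac{2t}{s^3}-\frac{6t^2}{s^4}+\frac c4\Bigl(pq-\frac1{s^4}\Bigr). \tag{10}$$

The normal space is two-dimensional, so the vectors $s\alpha,\ s\beta,\ s^2D_x\alpha$ are linearly dependent. Hence the matrix of their scalar products with $s\alpha,\ s\beta,\ s^2D_y\beta$ is singular. By (8)–(10), this says
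$$\Delta:=\det\begin{pmatrix}
s^2p&-1&-2t\\[2pt]
-1&s^2q&\tfrac12s^3q'\\[2pt]
\tfrac12s^3p'&-2t&-2ts-6t^2+\tfrac c4(s^4pq-1)
\end{pmatrix}=0. \tag{11}$$

**Lemma 2.** *Let $t=e^{x+y}$, $s=1-t$ and $c=2t-1$. No differentiable functions $p(x),q(y)$ satisfy (11) on a nonempty open rectangle $I\times J$ on which $t<1$.*

*Proof.* Regard $\Delta$ as a polynomial in five independent variables $t,p,p',q,q'$. Substituting $t=1$ gives $s=0$ and $c=1$, and the other four variables disappear:
$$\Delta\big|_{t=1}=\det\begin{pmatrix}0&-1&-2\\-1&0&0\\0&-2&-\tfrac{25}4\end{pmatrix}=\frac94.$$
Consequently
$$\Delta=\tfrac94\bigl(1-(1-t)\Phi\bigr)$$
for some polynomial $\Phi(t,p,p',q,q')$. This is an identity of polynomials, so it requires no continuation of $p$ and $q$ to points where $t=1$.

If (11) holds on $I\times J$, then $1/(1-t)=\Phi$ there. Since $t=e^xe^y$, each monomial of $\Phi$ is a function of $x$ times a function of $y$. Thus, for some finite $k$,
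$$\frac1{1-e^xe^y}=\sum_{j=1}^k f_j(x)\,g_j(y)\qquad\text{on } I\times J.$$

Choose distinct $y_0,\dots,y_k\in J$. The $k+1$ functions $x\mapsto 1/(1-e^{y_i}e^x)$ lie in the span of $f_1,\dots,f_k$, so they are linearly dependent on $I$. But they are rational functions of $u=e^x$ with distinct poles $u=e^{-y_i}$. A linear combination that vanishes on an interval vanishes as a rational function, and each pole then forces the corresponding coefficient to be zero. This is a contradiction. $\square$

Two different Bianchi transformations of $F$ would give a solution of (11) on a rectangle, and Lemma 2 shows that there is none. Theorem 1 is proved. $\blacksquare$

**Remark.** This comparison with [6] is not used in the proof. The counterpart of (11) there is equation (35), which is derived from equations (33) and (34) for an angle $\omega$. As printed, it appears to omit the normal curvature term.

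In the notation of [6], put $w=\cos\omega$, $\lambda=\log|w|$ and $B=\lambda_u\lambda_v+(1-w^2)\lambda_{uv}$. Then $\omega_{uv}\sin^3\omega=-wB$, and by (33) the left side of (35) equals $4q_1q_2u^3v^3(uv+2)^6B$. So the printed equation is the one that results from $\omega_{uv}=0$. Keeping the second term of (34) changes its right side from $0$ to
$$\frac{4(uv+1)}{uv}\bigl(1+q_1q_2u^3v^3(uv+2)^4\bigr)^2.$$
In (11), the normal curvature is accounted for by the term with the factor $c/4$, so the statement of the theorem is unaffected.
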